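# The exact bias of product-limit estimators and minimax evaluation of treatment regimes with competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Treatment regimes for survival data with competing risks are often built and evaluated by averaging Kaplan–Meier and Aalen–Johansen curves over small groups of similar patients. Averaging reduces variance but leaves the bias in place. We determine this bias and how much of it can be removed. Under sequentially ignorable censoring, positivity and finitely many covariate histories, the bias of the product-limit estimator is a moment sequence in the sample size. Two optimality results follow. First, consider $m$ identically distributed, independently censored patients, each observed event-free through the end of the study with probability at least $M$. The smallest worst-case bias of any estimator of a survival probability or cumulative incidence is exactly
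$$\frac{1-M}{2}\left(\frac{1-\sqrt M}{1+\sqrt M}\right)^m .$$
Second, suppose that a given regime has at most $K$ covariate histories, and that patients stay uncensored and on the regime with conditional probability at least $g$, where $g\le1/2$. The minimax root mean squared error for its normalized value from $n$ patients is of order
$$\min\Big\{1,\ \frac1{\sqrt{ng}}+\frac{K}{ng\log(eK)}\Big\}.$$
The constants are universal, for continuous-time censoring and any number of treatment stages.

# 1 Introduction

Precision medicine compares treatment regimes through their values, the mean outcomes that would result if they were followed. With competing risks (CR), more than one outcome matters. A patient with peripheral artery disease, for example, faces both amputation and death. Zhou, Freeman, McGinigle and Kosorok (2024) therefore use a joint value, consisting of restricted mean overall survival and the integrated cumulative incidence function (CIF) of a priority cause. They estimate both with forests that average Kaplan–Meier (KM) and Aalen–Johansen (AJ) curves over terminal nodes, or leaves.

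Their theory requires leaves of size $n^\beta$ with $\beta>1/2$. Their analyses use a minimum leaf size of five, and their cohort has 303 patients and more than twenty covariates, most of them categorical. They also name multi-stage treatment as future work, and each new stage subdivides the patients further. Small groups cause a problem specific to censored data: once the last patient at risk is censored, the estimated curve stops moving. This raises the question of what any method could learn from such groups.

We address this question through an exact representation. Under the assumptions of Section 3.2, there is a latent variable $U\in(0,1]$, whose law does not depend on $n$, such that the product-limit estimator of the mean of any bounded outcome $f$ has bias $-\mathbb E\{f\cdot(1-U)^n\}$. Censoring over all times and stages thus acts, in expectation, like a single missingness probability. Bias correction becomes polynomial approximation in one variable.

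This gives the minimax bias for every leaf size $m$ in closed form. When the at-risk probability $M$ is small, KM and AJ need $m\gg 1/M$ for small worst-case bias, while the best estimator needs only $m\gg1/\sqrt M$. The same formula limits honest averaging forests, and it measures the loss of identification when censoring is independent only within clusters. The representation also gives the minimax rate for the value of a multi-stage regime with categorical histories. To our knowledge, this rate was known only for one stage, an uncensored outcome and fixed overlap.

Section 2 reviews earlier work, and Section 3 defines the model and estimators. Section 4 states the results, Section 5 gives a numerical illustration, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

# 2 Background

## 2.1 Methods for survival and CR outcomes in small groups

Consistency of survival forests has been studied by Ishwaran and Kogalur (2010), Cui et al. (2022) and Cho et al. (2023), in settings where leaves grow with the sample. For fixed sample sizes, Gill (1980) bounded the KM bias, and Chen, Hollander and Langberg (1982) computed exact moments under proportional hazards. Stute (1994) gave an expression for the bias of KM integrals, and Stute and Wang (1994) studied the jackknife. These results concern particular estimators. Without independent censoring, survival is not identified (Tsiatis, 1975) but can be bounded (Peterson, 1976).

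For one treatment decision and an uncensored outcome, Lee and Weidner (2021) use polynomial weights within small groups to bound treatment effects. With $K$ covariate categories and fixed overlap, Zeng et al. (2024) showed that the plug-in estimator has error of order $n^{-1/2}+K/n$. They proved a lower bound of order $n^{-1/2}+K/(n\log n)$, which Tan and Syrgkanis (2026) matched, with constants depending on the overlap. In that problem each category contributes one reciprocal probability. Our problem involves products of arbitrarily many, shared among histories.

Our use of polynomial approximation and moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016, 2019). The best polynomial approximation of $1/u$ on an interval is due to Chebyshev (see Achieser, 1956).

## 2.2 Foundational ideas

Product-limit weights depend only on the order in which patients leave the risk set. We encode that order as a binary word $x=(x_1,\dots,x_k)$ and define
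$$W(x)=\prod_{s=1}^k\Big(1+\frac{x_s}{s}\Big),\qquad
\pi_j(x)=\prod_{s\le j}\Big(1-\frac{x_s}{j+1-s}\Big)\prod_{s>j}\Big(1-\frac{1-x_s}{s-j}\Big)$$
for $0\le j\le k$, with $\pi_j=0$ for $j>k$. The $\pi_j$ are nonnegative. They are the residues at $z=-j-1$ of
$$\frac{\prod_{s=1}^k(z+s+x_s)}{\prod_{j=0}^k(z+j+1)}.$$
Evaluating the partial fraction expansion at $z=0$ gives
$$\frac{W(x)}{k+1}=\sum_{j=0}^k\frac{\pi_j(x)}{j+1}.\tag{1}$$

Up to a change of coordinates, $(\pi_j)$ is Kerov's transition measure of the Young diagram with boundary $x$, a case of the Markov–Krein correspondence (Kerov, 1993). The labelling procedure in our Proposition 1 is a version of his interval shrinkage process. We are not aware of an earlier use of these ideas for censored data.

# 3 Proposed Methods

## 3.1 Framework and Notation

Fix a study length $\tau$ and a deterministic regime $d$ with finitely many decision times in $[0,\tau)$. Let $T\in[0,\tau]\cup\{\infty\}$ and $\epsilon$ be the potential failure time and cause under $d$. Here $T=\infty$ means event-free through $\tau$, and cause 1 is the priority cause. Write $\bar T=T\wedge\tau$.

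A patient's *course* $\omega$ is the function on $[0,\tau]$ that records the covariates under $d$ for $t<T$ and the label "failed from cause $\epsilon$" for $t\ge T$. Let $Q$ be its law and $Qf=\int f\,dQ$. With $f_1=(\tau-T)_+/\tau$ and $f_2=f_1\mathbf 1\{\epsilon=1\}$, the joint value is
$$\mathbb V(d)=\Big(\int_0^\tau S(t)\,dt,\ \int_0^\tau F_1(t)\,dt\Big)=\tau\,(1-Qf_1,\ Qf_2),$$
where $S$ is the overall survival function and $F_j$ the cause-$j$ CIF.

Let $C$ be the first time before $\bar T$ at which the patient is lost to follow-up or departs from $d$. We call both exits censoring. If neither occurs, $C=\infty$ and the patient is *complete*. We observe $n$ independent copies of $O=(C,\omega|_{[0,C\wedge\tau]})$. In particular, a change of state at time $t$ is recorded before censoring at $t$.

Let $b_{n,j}(u)=\binom nj u^j(1-u)^{n-j}$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

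## 3.2 Proposed Estimators

**Assumption 1** (Categorical histories). *There are right-continuous step functions $\ell_1,\dots,\ell_K$ on $[0,\tau]$, called paths, such that every course agrees with one of them before failure.*

Let $\sigma_k=\inf\{t:\omega(t)\ne\ell_k(t)\}$, with $\inf\emptyset=\infty$.

**Assumption 2** (Sequential ignorability). *There are survival functions $G_k$ such that $\Pr(C>t\mid\omega)=G_k(t)$ whenever $t<\sigma_k\wedge\tau$.*

**Assumption 3** (Positivity). *$G(\omega):=\Pr(C=\infty\mid\omega)\ge g>0$ almost surely.*

We may take $G_k\ge g$ on $[0,\tau)$, and we set $G_k(0-)=1$. Failure and censoring times may be continuous, discrete or mixed. Constant paths describe baseline strata, and $K=1$ is the classical model of independent censoring.

### 3.2.1 Decomposing the Product-Limit Estimator

Give each patient an independent uniform tie-breaker $\xi$. The patient's *key* on path $k$ is the observable triple
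$$\kappa_k=(\sigma_k\wedge C,\ \mathbf 1\{C<\sigma_k\},\ \xi),$$
ordered lexicographically.

For patient $i$, choose a path $k$ that agrees with the observed covariate history. List the other $n-1$ patients in decreasing order of $\kappa_k$. Write 1 for each who has $C<\sigma_k$ and a smaller key than $i$, and 0 for the rest. The resulting word $x^{(i)}$ does not depend on the choice of $k$.

Now give each patient weight one and process censorings in increasing order of $(C,\xi)$. A censored patient's weight is shared equally among those still observed with the same history (Efron, 1967). If there are none, the patient is *lost*. A letter 1 in position $s$ of $x^{(i)}$ marks a censoring with $s$ recipients, one of whom is $i$. Hence patient $i$ reaches weight $W(x^{(i)})$, and the product-limit estimator is
$$\widehat Q_nf=\frac1n\sum_{i\text{ complete}}W(x^{(i)})f(\omega_i).$$
For $K=1$, it gives one minus the KM curve and the AJ curves. In general it is the nonparametric g-formula, with empty cells contributing zero. By (1),
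$$\widehat Q_nf=\sum_{j=1}^n\Phi_j(f),\qquad \Phi_j(f)=\frac1j\sum_{i\text{ complete}}\pi_{j-1}(x^{(i)})f(\omega_i).\tag{2}$$

### 3.2.2 Estimation Procedure

Our estimators reweight the terms in (2).

---
**Algorithm 1** The corrected product-limit estimator

**Input:** $n$ observations, an outcome $f$, and a polynomial $r$ of degree at most $n$ with $r(0)=1$.

1. Expand $r=\sum_{j=0}^nR_jb_{n,j}$, so that $R_0=1$.
2. Compute $\Phi_1(f),\dots,\Phi_n(f)$.

**Output:** $\widehat\theta_r=\sum_{j=1}^n(1-R_j)\Phi_j(f)$.

---

We use two polynomials. The first minimizes bias in a leaf of size $n=m$. For $0<M<1$, put
$$\rho=\frac{1-\sqrt M}{1+\sqrt M},\qquad \beta_m=(1-M)\rho^m,\qquad y=\frac{1+M-2u}{1-M},$$
$$w(u)=\frac{\mathsf T_{m+1}(y)-2\rho\,\mathsf T_m(y)+\rho^2\,\mathsf T_{m-1}(y)}{1-2\rho y+\rho^2},\qquad
r^*(u)=\frac{\beta_m}{2}\,\frac{u\{1-w(u)\}}{u-M}.\tag{3}$$

The second also controls variance. For $L=\lceil\log(eK)/8\rceil\le n/2$ and $a=4L/n$, put
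$$q(u)=\frac{1-\mathsf T_L(1-2u/a)}{2L^2u/a},\qquad r^\circ(u)=(1-u)^{n-L}q(u).\tag{4}$$
Let $\widehat\theta^\circ$ be $\widehat\theta_{r^\circ}$ truncated to $[0,1]$. If $L>n/2$, set $\widehat\theta^\circ=1/2$. This estimator does not use $g$.

# 4 Theoretical Properties

## 4.1 The Product-Limit Estimator

**Theorem 1** (Exact representation). *Under Assumptions 1–3, there is a joint law for $(\omega,U)$, with $\omega\sim Q$ and $U\in(0,1]$, such that for all $1\le j\le n$ and all bounded $f$,*
$$\mathbb E\,\Phi_j(f)=\mathbb E\{f(\omega)\,b_{n,j}(U)\}.$$
*Consequently,*
$$Qf-\mathbb E\,\widehat Q_nf=\mathbb E\{f(\omega)(1-U)^n\},\qquad Qf-\mathbb E\,\widehat\theta_r=\mathbb E\{f(\omega)\,r(U)\}.\tag{5}$$
*Moreover, $\mathbb E(1/U)\le 1+K(1/g-1)$. If $K=1$ and $p=\Pr(C=T=\infty)$, then $\Pr(T=\infty\mid U)=p/U$.*

In particular, the downward bias of every AJ curve is completely monotone in the sample size.

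## 4.2 Leaves, Clusters and Forests

Let $\mathcal P_M$ be the set of laws satisfying Assumptions 1 and 2 with $K=1$ and $\Pr(C=T=\infty)\ge M$. Positivity then holds with $g=M$. Apart from failures exactly at $\tau$, this is the at-risk condition in Assumption 4 of Zhou et al. (2024).

In this subsection, $f=f(T,\epsilon)$ takes values in $[0,1]$, vanishes when $T=\infty$, and has supremum one over failures at positive times. This covers $1-S(t)$ and $F_j(t)$ for $0<t\le\tau$, as well as $f_1$ and $f_2$.

**Theorem 2** (Exact minimax bias). *Let $m\ge1$ and $0<M<1$.*

*(a) The product-limit estimator has worst-case bias*
$$\sup_{\mathcal P_M}\big(Qf-\mathbb E\,\widehat Q_mf\big)=\max_{M\le u\le1}(1-M/u)(1-u)^m.$$

*(b) Throughout $\mathcal P_M$, we have $0\le Qf-\mathbb E\,\widehat\theta_{r^*}\le\beta_m$.*

*(c) Over all integrable real-valued estimators based on $m$ observations,*
$$\inf_{\widehat\theta}\sup_{\mathcal P_M}\big|\mathbb E\,\widehat\theta-Qf\big|=\frac{\beta_m}2=\frac{1-M}{2}\left(\frac{1-\sqrt M}{1+\sqrt M}\right)^m .$$
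*The infimum is attained by $\widehat\theta_{r^*}+\beta_m/2$.*

The lower bound uses censoring at time zero only. Arbitrary censoring over time and competing causes therefore add nothing to the minimax bias.

As $M\to0$, the bias in (a) vanishes if and only if $mM\to\infty$. The bias in (c) vanishes if and only if $m\sqrt M\to\infty$. This gain requires estimates that can leave $[0,1]$: every $[0,1]$-valued estimator has worst-case bias at least $1/2-\sqrt{mM}$.

**Corollary 1** (Dependent censoring in clusters). *Suppose that, given an unobserved variable $Z$, a cluster consists of $m$ independent patients with a common law $P_Z\in\mathcal P_M$. The population target $\theta=\mathbb E\,Q_Zf$ satisfies*
$$\mathbb E\,\widehat\theta_{r^*}\le\theta\le\mathbb E\,\widehat\theta_{r^*}+\beta_m .$$
*The supremum of $|\theta-\theta'|$ over pairs of such models with the same observed cluster law is $\beta_m$.*

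Thus no finite cluster size identifies survival in this model. For $m=1$, the lower endpoint is Peterson's lower bound.

Next, fix a treatment arm with $n$ patients and a baseline covariate value $z$. Let $P_z$ be the conditional law of the censored outcome. Each tree independently draws $s_n$ patients without replacement and divides them at random into two parts. It selects exactly $m$ patients from the second part as the leaf of $z$, without using the outcomes in that part. Such a forest is *honest* (Wager and Athey, 2018).

**Corollary 2** (Averaging forests). *Suppose that $s_n/n\to0$, $n_{\rm tree}\to\infty$, the covariates in the leaf converge to $z$ in probability, and $z'\mapsto P_{z'}$ is continuous at $z$ in total variation. For any fixed bounded estimator $\widehat\theta$ of the $m$ leaf outcomes, the honest forest average converges in probability to $\mathbb E_{P_z}\widehat\theta$. The worst-case error of this limit over $P_z\in\mathcal P_M$ is given by Theorem 2(a) for KM or AJ leaves. Its minimum over leaf estimators is $\beta_m/2$.*

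## 4.3 The Value of a Regime

Let $\mathcal P(K,g)$ contain all laws satisfying Assumptions 1–3, for any collection of at most $K$ paths. Put
$$\delta(n,K,g)=\min\Big\{1,\ \frac1{\sqrt{ng}}+\frac K{ng\log(eK)}\Big\}.$$

**Theorem 3** (Minimax rate for any number of stages). *For all $n,K\ge1$, $0<g\le1/2$ and $0\le f\le1$,*
$$\sup_{\mathcal P(K,g)}\mathbb E(\widehat\theta^\circ-Qf)^2\lesssim\delta(n,K,g)^2 .$$
*Furthermore,*
$$\inf_{\widehat{\mathbb V}}\sup_{\mathcal P(K,g)}\mathbb E\|\widehat{\mathbb V}-\mathbb V(d)\|^2\asymp\tau^2\,\delta(n,K,g)^2 .$$
*The lower bound holds for each component of $\mathbb V(d)$, already with $K$ baseline strata.*

Uniformly consistent evaluation is therefore possible exactly when $ng\log(eK)/K\to\infty$. The number of stages enters only through $K$ and $g$. The uncorrected estimator needs $ng/K\to\infty$ even with one stage (Zeng et al., 2024, Proposition 3).

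# 5 Numerical Illustration

The table evaluates Theorem 2(a) and (b) at $M=0.1$. Both biases are one-sided, so adding a constant halves either one.

| Leaf size $m$ | KM or AJ | $\widehat\theta_{r^*}$ |
|---|---|---|
| 2 | 0.338 | 0.243 |
| 5 | 0.165 | 0.034 |
| 10 | 0.066 | 0.0013 |

For $m=5$, the coefficients are $(R_1,\dots,R_5)\approx(-1.30,\,1.27,\,-0.71,\,0.24,\,0)$.

The bias can reverse a treatment decision. Suppose the only possible failure is from the priority cause at time $\tau/2$. In arm 0 it has probability 0.4 and there is no censoring. In arm 1 it has probability 0.5 and 80% of patients are censored at baseline.

With $m=5$, the forest of Corollary 2 estimates the risk in arm 1 as $0.5(1-0.8^5)=0.336$ in the limit. Arm 1 then appears better on both components of the value, so the two-phase rule of Zhou et al. selects it at every tolerance. With corrected leaves, the limits are at most 0.4 in arm 0 and above 0.46 in arm 1, and the rule selects arm 0.

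# 6 Discussion

One latent variable describes the bias of the product-limit estimator at every sample size. It yields the exact minimax bias in a leaf and the minimax rate for evaluating a multi-stage regime.

The results have limitations. Theorem 2 concerns bias alone, and its estimator needs $M$ and may have large variance. The interval in Corollary 1 has optimal worst-case width but need not be sharp for a particular observed law.

Corollary 2 does not cover forests that pool patients across trees before computing a curve (Hothorn et al., 2004). Nor does it cover leaves chosen using their own outcomes, as in the implementation of Zhou et al. Their theory assumes growing leaves, so the corollary does not conflict with it.

Theorem 3 concerns a given regime, and $K$ and $1/g$ can grow exponentially with the number of stages. Optimizing over a large class of regimes and exploiting Markov structure are natural next problems.

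# Supplementary Material

# A Proof of Theorem 1

We use two propositions, proved after the theorem.

**Proposition 1.** *Let $(Y_l,D_l)_{l\ge1}$ be i.i.d., with $Y_l$ uniform on $(0,1)$, $D_l\in\{0,1\}$ and $\Lambda=\mathbb E(D_1/Y_1)<\infty$. Let $X_k$ be the word listing $D_1,\dots,D_k$ in increasing order of $Y$. There is a probability measure $\nu$ on $(0,1]$ such that, for all $0\le j\le k$,*
$$\mathbb E\,\pi_j(X_k)=\int b_{k,j}\,d\nu,\qquad\int\frac{\nu(du)}u=e^\Lambda,\qquad \mathbb E\,W(X_k)^2\le2e^{2\Lambda}.$$

**Proposition 2.** *Fix a path $k$ and $t\in[0,\tau]$. Let $D=\mathbf 1\{C<\sigma_k\wedge t\}$ and $Y=\Pr(\kappa_k'>\kappa_k\mid\kappa_k)$, where $\kappa_k'$ is an independent copy of $\kappa_k$. Then $Y$ is uniform and $\mathbb E(D/Y)\le-\log G_k(t-)$, with equality if $Q(\sigma_k\ge t)>0$.*

Write $\nu_{k,t}$ for the measure that Proposition 1 assigns to this pair $(Y,D)$. It is measurable in $t$ because its moments are.

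*Proof of Theorem 1.* For a course $\omega$, let $k$ be the first path that it follows until failure, and put $\nu_\omega=\nu_{k,\bar T}$. Then $G(\omega)=G_k(\bar T-)$. Since $\bar T\le\sigma_k(\omega)$, the function $t\mapsto Q(\sigma_k\ge t)$ is positive at $\bar T$ for $Q$-almost every $\omega$. The two propositions give $\int u^{-1}\nu_\omega(du)=1/G(\omega)$. We may therefore define the conditional law of $U$ given $\omega$ as
$$G(\omega)\,u^{-1}\nu_\omega(du).\tag{S1}$$

Given that patient $i$ is complete with course $\omega$, the word $x^{(i)}$ is distributed as $X_{n-1}$ for the pair in Proposition 2 with $t=\bar T$. Hence
$$\mathbb E\,\Phi_j(f)=\frac nj\int Q(d\omega)\,G(\omega)f(\omega)\int b_{n-1,j-1}\,d\nu_\omega .$$
Since $(n/j)\,b_{n-1,j-1}(u)=b_{n,j}(u)/u$, this is the first claim. Summing over $j$, with $R_0=1$, gives (5).

Let $x^{[k]}$ list $\mathbf 1\{C<\sigma_k\}$ for all $n$ patients in decreasing order of $\kappa_k$. A lost patient $i$ has the largest key on its path $k$, so each path has at most one lost patient. In that case $x^{[k]}=(1,x^{(i)})$, and
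$$\pi_0(x^{[k]})=\prod_{s:\,x^{(i)}_s=0}\frac s{s+1}=\frac{W(x^{(i)})}n.\tag{S2}$$
Redistribution conserves total weight, so
$$1-\widehat Q_n1=\frac1n\sum_{i\text{ lost}}W(x^{(i)})\le\sum_{k=1}^K\pi_0(x^{[k]}).$$
Taking expectations gives
$$\mathbb E(1-U)^n\le\sum_{k=1}^K\int(1-u)^n\,\nu_{k,\tau}(du).\tag{S3}$$
Sum over $n\ge1$ and use $\int u^{-1}d\nu_{k,\tau}\le1/g$. This gives $\mathbb E(1/U)-1\le K(1/g-1)$.

If $K=1$, then (S3) is an equality for every $n$, because $\pi_0(x^{[1]})=0$ when nobody is lost. Thus $U\sim\nu_{1,\tau}$. By (S1), $\Pr(T=\infty,U\in du)=p\,u^{-1}\nu_{1,\tau}(du)$, which proves the last claim. □

*Proof of Proposition 1.* Start with the interval $(\underline y,\overline y)=(0,1)$ and label the observations in index order:

- If $Y_l<\underline y$, label $l$ *low*. If $Y_l>\overline y$, label it *high*.
- If $Y_l$ is inside the interval and $D_l=0$, label $l$ low and set $\underline y=Y_l$.
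- If $Y_l$ is inside the interval and $D_l=1$, label $l$ high and set $\overline y=Y_l$.

Thus $\underline y$ is the largest low value so far and $\overline y$ is the smallest high value. By induction on the index, a set $A\subseteq\{1,\dots,k\}$ is exactly the set of low indices if and only if three conditions hold:

1. Every $Y_l$ with $l\in A$ is smaller than every $Y_l$ with $l\notin A$.
2. Every upper record of the subsequence $(Y_l)_{l\in A}$ has $D_l=0$.
3. Every lower record of the subsequence $(Y_l)_{l\notin A}$ has $D_l=1$.

The pairs are i.i.d., so the probability of this event depends on $A$ only through $|A|$. The infinite sequence of labels is therefore exchangeable. By de Finetti's theorem, there is a probability measure $\nu$ on $[0,1]$ such that the number $J_k$ of low labels among the first $k$ satisfies $\Pr(J_k=j)=\int b_{k,j}\,d\nu$.

Given $X_k$, the ranks appear in uniformly random index order. The event $J_k=j$ says that conditions 2 and 3 hold for the set of the $j$ smallest values. The value of rank $s\le j$ is an upper record in that set when it comes first among ranks $s,\dots,j$. This has probability $1/(j+1-s)$. Likewise, the value of rank $s>j$ is a lower record in the complement with probability $1/(s-j)$. These events are independent, by the independence of relative ranks in a uniform permutation. Hence $\Pr(J_k=j\mid X_k)=\pi_j(X_k)$, which proves the first identity.

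Let $N_k$ count the lower records of $Y_1,\dots,Y_k$ that have $D_l=1$. The same reasoning gives, for $c>0$,
$$\mathbb E\{(1+c)^{N_k}\mid X_k\}=\prod_{s}(1+cX_{k,s}/s).$$
The lower record values of an i.i.d. uniform sequence form a Poisson process with intensity $dy/y$ (Resnick, 1987, Section 4.1). By thinning, $N_k$ increases to a Poisson variable with mean $\Lambda$. So the expectation of the product increases to $e^{c\Lambda}$.

Take $c=1$. By (1) and the first identity, $\mathbb E\,W(X_k)=\int\sum_{s=0}^k(1-u)^s\,\nu(du)$. Letting $k\to\infty$ gives $\int u^{-1}d\nu=e^\Lambda$, and in particular $\nu\{0\}=0$. The second moment bound follows from $c=2$ and $\prod_{s\ge1}(1+1/s)^2/(1+2/s)=2$. □

*Proof of Proposition 2.* Independent keys are almost surely distinct. Hence $\mathbb EY^j$, the probability that a given key is the smallest of $j+1$, equals $1/(j+1)$. So $Y$ is uniform.

Let $C'\in[0,\tau)\cup\{\infty\}$ be independent of $\omega$ with survival function $G_k$. By Assumption 2, $\kappa_k$ has the law of the minimum of the independent keys $(\sigma_k,0,\xi')$ and $\zeta=(C',1,\xi'')$. Let $A$ and $B$ be the survival functions of these two keys, so that $Y=A(\kappa_k)B(\kappa_k)$. Conditioning on $\zeta$ gives
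$$\mathbb E(D/Y)=\mathbb E\big[\mathbf 1\{C'<t,\ A(\zeta)>0\}/B(\zeta)\big].$$
The variable $B(\zeta)$ is uniform, and $\{C'<t\}=\{B(\zeta)>G_k(t-)\}$ almost surely. The expectation is therefore at most $\int_{G_k(t-)}^1dv/v$. If $Q(\sigma_k\ge t)>0$, then $A(\zeta)>0$ on $\{C'<t\}$, and equality holds. □

# B Proof of Theorem 2 and Its Corollaries

We need the following form of Chebyshev's approximation of $1/u$.

**Proposition 3.** *The function $r^*$ is a polynomial of degree at most $m$ with $r^*(0)=1$, and $0\le(1-M/u)\,r^*(u)\le\beta_m$ on $[M,1]$. There are probability measures $\mu_0,\mu_1$ on $[M,1]$ with equal moments of orders up to $m$ and $\int(M/u)\,d(\mu_0-\mu_1)=\beta_m$.*

*Proof of Theorem 2.* Theorem 1 gives $U\ge p\ge M$ and $0\le\mathbb E(f\mid U)\le1-M/U$. With (5) and Proposition 3, this proves (b) and the upper bounds in (a) and (c).

Fix $t_0\in(0,\tau]$ and a cause $j$. For $u\in[M,1]$, define $P_u\in\mathcal P_M$ as follows. A patient is censored at time zero with probability $1-u$, and otherwise never. Independently, the patient fails at $t_0$ from cause $j$ with probability $1-M/u$, and otherwise survives. The three possible observations have probabilities $1-u$, $u-M$ and $M$. The target is $f(t_0,j)(1-M/u)$.

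Under $P_u$, the product-limit estimator is the complete-case mean, or zero if there are no complete cases. It falls short in expectation by $f(t_0,j)(1-M/u)(1-u)^m$. Letting $f(t_0,j)\to1$ proves (a).

Every probability under $P_u^{\otimes m}$ is a polynomial in $u$ of degree at most $m$. Therefore
$$\int P_u^{\otimes m}\,\mu_0(du)=\int P_u^{\otimes m}\,\mu_1(du),\tag{S4}$$
while the two average targets differ by $f(t_0,j)\beta_m$. Any estimator thus has absolute bias at least $f(t_0,j)\beta_m/2$ at some $u$. This proves (c).

For the statement following the theorem, suppose $\widehat\theta\in[0,1]$ and $mM\le1$. Its means under $P_u$ and $P_M$ differ by at most the total variation distance, which is at most $mu$. Twice its worst-case bias is therefore at least $1-M/u-mu$. Take $u=\sqrt{M/m}$. □

*Proof of Proposition 3.* We have $u=\frac14(1+\sqrt M)^2(1-2\rho y+\rho^2)$, so $u\,w(u)$ is a polynomial of degree $m+1$. At $u=0$ we have $y=(\rho+\rho^{-1})/2$ and $\mathsf T_k(y)=(\rho^k+\rho^{-k})/2$. The value of $u\,w(u)$ there is
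$$\tfrac18(1+\sqrt M)^2\rho^{-m-1}(1-\rho^2)^2=2M/\beta_m.\tag{S5}$$

For $u\in[M,1]$, write $y=\cos\vartheta$ and $z=e^{i\vartheta}$. Then
$$w(u)=\operatorname{Re}\Big\{z^m\frac{z-\rho}{1-\rho z}\Big\}.$$
The expression in braces has modulus one. Its argument increases from $0$ to $(m+1)\pi$ as $\vartheta$ goes from $0$ to $\pi$. Hence $|w|\le1$, and $w(u_i)=(-1)^i$ at points $M=u_0<\dots<u_{m+1}=1$. The claims about $r^*$ follow from $w(M)=1$, (S5), and $(1-M/u)r^*=\beta_m(1-w)/2$.

Let $\lambda_i=\prod_{l\ne i}|u_i-u_l|^{-1}$. Up to sign, $\sum_i(-1)^i\lambda_i\delta_{u_i}$ is a divided difference of order $m+1$, so it annihilates polynomials of degree at most $m$. Normalize its positive and negative parts to obtain $\mu_0$ and $\mu_1$. By (S5), $M/u-\beta_mw(u)/2$ is such a polynomial. Thus
$$\int\frac Mu\,d(\mu_0-\mu_1)=\frac{\beta_m}2\int w\,d(\mu_0-\mu_1)=\beta_m.\qquad\square$$

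*Proof of Corollary 1.* Average Theorem 2(b) over $Z$. The resulting interval depends only on the observed cluster law. The two mixtures in (S4) show that its width cannot be reduced uniformly. □

*Proof of Corollary 2.* Condition on the first part of the subsample, all covariates and the tree's randomization. The leaf outcomes are then independent with laws $P_{Z_i}$. By continuity, the mean of one tree converges to $\mathbb E_{P_z}\widehat\theta$.

The conditional mean of a tree given the data is a U-statistic of order $s_n$. Its variance is at most $(s_n/n)\|\widehat\theta\|_\infty^2$ (Hoeffding, 1948). Using finitely many trees adds at most $\|\widehat\theta\|^2_\infty/n_{\rm tree}$. This proves convergence, and Theorem 2 gives the rest. □

# C Proof of Theorem 3

## C.1 Upper Bound

We use two variance bounds, proved below. Throughout, $n\ge2$ and $0\le f\le1$.

**Proposition 4.** *Let $L\ge1$ be an integer and $Z=\sum_ih(O_i)v_i$, where $0\le h\le1$ and either*

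*(a) $v_i=\mathbf 1\{i\text{ complete}\}\,\pi_j(x^{(i)})$ for a fixed $0\le j<L$, or*

*(b) $v_i=\mathbf 1\{i\text{ lost}\}\,W(x^{(i)})/n$.*

*Then $\operatorname{Var}Z\lesssim L^5K\log^2(eKL)/(ng)^2$.*

**Proposition 5.** $\operatorname{Var}(\widehat Q_nf)\lesssim (ng)^{-1}+K\log^2(eK)/(ng)^2$.

*Proof of the upper bound.* If $L>n/2$, then $\delta(n,K,g)\gtrsim1$ and there is nothing to prove. Otherwise, $q$ is a polynomial of degree $L-1$ with $q(0)=1$.

For $0\le u\le a$, we have $u|q(u)|\le a/L^2$. For $a<u\le1$,
$$|\mathsf T_L(1-2u/a)|\le(4u/a)^L\le e^{nu/2},\qquad(1-u)^{n-L}\le e^{-nu/2}.$$
Hence $u|r^\circ(u)|\le a/L^2=4/(nL)$ on $[0,1]$. By Theorem 1,
$$|\mathbb E\,\widehat\theta_{r^\circ}-Qf|\le\frac4{nL}\,\mathbb E\frac1U\le\frac{4K}{ngL}.$$

Write $q(u)=\sum_lq_lu^l$. Multiplying $u^l$ by $\{u+(1-u)\}^{L-l}$ shows that $R_j=0$ for $j>L$, and that otherwise
$$R_j=\sum_{l\le j}q_l\binom{L-l}{j-l}\Big/\binom nj .$$
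Each ratio of binomial coefficients is at most $\binom Lj/\binom nj\le(L/n)^l=(a/4)^l$. All zeros of $q$ are real and positive, so its coefficients alternate in sign. Thus $|R_j|\le q(-a/4)\le2\cdot3^L/L^2$.

Since $3^L\le3(eK)^{0.14}$, Proposition 4(a) gives
$$\operatorname{sd}\Big(\sum_{j=1}^LR_j\Phi_j(f)\Big)\lesssim\frac{3^LL^{3/2}\sqrt K\log(eKL)}{ng}\lesssim\frac K{ng\log(eK)}.$$
Now $\widehat\theta_{r^\circ}=\widehat Q_nf-\sum_{j=1}^LR_j\Phi_j(f)$, so Proposition 5 completes the variance bound. Truncation cannot increase the error, and it bounds the error by one. Apply the result to $f_1$ and $f_2$ for $\mathbb V(d)$. □

*Proof of Proposition 4.* **Risk sets.** Call $\{l:\kappa_{k,l}\ge c\}$ a risk set when $c$ has the form $(t,0,0)$, or $(t,1,\xi)$ with $t<\tau$. It depends on $\ell_k$ only through its restriction to $[0,t)$ in the first case and $[0,t]$ in the second. If two risk sets share a patient, their paths agree up to the smaller threshold. Any two risk sets are therefore nested or disjoint.

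Let $N_i$ be the size of the smallest risk set containing $i$. For $l\neq i$, let $N_{il}=N_{li}$ be the size of the smallest one containing both. We use four facts.

1. For each $i$ and $s\ge1$, fewer than $s$ patients $l$ have $N_{il}\le s$. This holds because the risk sets containing $i$ form a chain.
2. The first $N_i-1$ letters of $x^{(i)}$ are 0. A censored patient is lost exactly when $N_i=1$.
3. Removing patient $l$ has the effect of deleting letter $N_{il}-1$ of $x^{(i)}$. Indeed, either $l$ occupies that position, or all letters from the position of $l$ through that position are 0.
4. Deleting one letter multiplies $W$ by at most $\prod_{s\ge2}s^2/(s^2-1)=2$.

Put $a_i=\mathbf 1\{N_i\le L+1\}W(x^{(i)})/n$. A patient with $a_i\ne0$ has one of the $L+1$ largest keys on its path $k$. So at most $A=K(L+1)$ of the $a_i$ are nonzero. The word $x^{(i)}$ arises from $x^{[k]}$ by deleting one letter and changing some ones to zeros, so $W(x^{(i)})\le2W(x^{[k]})$. Propositions 1 and 2 then give
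$$\mathbb E\sum_ia_i^2\le 8A/(ng)^2.\tag{S6}$$

**Removing one patient.** Let $v_i^{-l}$ be $v_i$ computed from the $n-1$ patients other than $l$. We claim that
$$|v_i-v_i^{-l}|\le16L^2a_i/N_{il}.\tag{S7}$$
Since $\pi_j(x)=0$ when $x_{j+1}=0$, fact 2 shows that both terms vanish unless $N_i\le L+1$. By (1) and fact 4, $v_i\le La_i$ and $v_i^{-l}\le4La_i$. This proves (S7) when $N_{il}\le2L+2$.

Suppose that $N_i\le L+1$ and $N_{il}>2L+2$. Removing $l$ then leaves the indicator in $v_i$ unchanged. By (S2), the remaining factor is $\pi_j(x)$ in both cases, with $j=0$ and $x=(1,x^{(i)})$ in case (b). By fact 3, the deleted letter has position $j+\gamma$ with $\gamma\ge N_{il}-L$.

Deletion removes a factor equal to $1$ or $1-1/\gamma$. It also changes the factor of each later zero from $1-1/(s-j)$ to $1-1/(s-1-j)$. By telescoping, the product of these later changes lies in $[1-1/\gamma,1]$. Therefore
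$$|v_i-v_i^{-l}|\le\frac{v_i}{\gamma-1}\le\frac{2La_i}{N_{il}},$$
which proves (S7).

**Summation.** Consider the matrix $(1/N_{li})$ with zero diagonal, restricted to the columns $i$ with $a_i\ne0$. By fact 1 and symmetry, the entries with $N_{li}\le A$ have row and column sums at most $\log A$. By Schur's test, they form a matrix of operator norm at most $\log A$.

In each column, the squares of the other entries sum to at most $\sum_{s\ge1}\max(s,A)^{-2}\le2/A$. These entries therefore form a matrix of Frobenius norm at most $\sqrt2$. The whole matrix has operator norm at most $\log A+\sqrt2$.

Let $Z^{-l}$ be $Z$ computed without patient $l$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) and (S7) give
$$\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z^{-l})^2\le\mathbb E\sum_l\Big(La_l+16L^2\sum_{i\ne l}\frac{a_i}{N_{il}}\Big)^2\lesssim L^4\log^2(eA)\,\mathbb E\sum_ia_i^2.$$
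The result follows from (S6). □

*Proof of Proposition 5.* Let $H_i(t)=\mathbb E\{f(\omega_i)\mid\omega_i|_{[0,t]}\}$, with $H_i(0-)=Qf$. We use the version equal to $Q(f\mid\sigma_k>t)$ while the course follows path $k$, and to $f(\omega_i)$ from failure onward.

Consider the filtration generated by all tie-breakers and by all courses and censoring indicators up to time $t$. By Assumption 2, each $H_i$ is a martingale in it. These martingales are orthogonal because patients are independent.

Let $w_i(t)$ be the weight of patient $i$ just before any redistribution at time $t$, with $w_i(t)=0$ for $t>C_i$. This process is bounded and predictable. Redistribution moves weight only between patients with the same current value of $H$. Therefore
$$\widehat Q_nf+\frac1n\sum_{i\text{ lost}}W(x^{(i)})H_i(C_i)=Qf+\frac1n\sum_i\int_{[0,\tau]}w_i\,dH_i.\tag{S8}$$

Fix $\omega_i$, its path $k$, and $t\le\bar T_i$. Then $w_i(t)=\mathbf 1\{C_i\ge t\}W(X_{n-1})$, where $X_{n-1}$ is the other patients' word for the pair in Proposition 2. Propositions 1 and 2 give
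$$\mathbb E\{w_i(t)^2\mid\omega_i\}\le G_k(t-)\cdot\frac2{G_k(t-)^2}\le\frac2g.$$

The quadratic variation of $H_i$ is determined by $\omega_i$, is constant after $\bar T_i$, and has total mean $\operatorname{Var}_Qf\le1/4$. By the martingale isometry, the last term of (S8) has variance at most $1/(2ng)$. Proposition 4(b), with $L=1$ and $h(O_i)=H_i(C_i)$, bounds the variance of the sum over lost patients. □

## C.2 Lower Bound

We use baseline strata in which everyone follows $d$, censoring occurs only at time zero, and the only failure is from cause 1 at $\tau/2$. With $\theta=Q(T=\tau/2)$, we have $Qf_1=Qf_2=\theta/2$. It suffices to bound the risk for $\theta$.

Take one stratum, censoring probability $1-g$, and $\theta=1/2\pm\eta$ with $\eta\le1/4$. The Kullback–Leibler divergence between the two samples is $\lesssim ng\eta^2$. Le Cam's two-point bound gives root mean squared error $\gtrsim\min\{1,(ng)^{-1/2}\}$. This proves the theorem when $K$ is below any fixed constant, so assume that $K$ is large.

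**Priors.** Let $m=\lceil2\log K\rceil$ and apply Proposition 3 with $M=m^{-2}$, for which $\beta_m\ge1/12$. Under $\mu_i$, let $V'=2m^2u-1\in[1,2m^2]$. Following the change of measure in Wu and Yang (2016), define
$$\tilde\mu_i(dv)=v^{-1}\Pr(V'\in dv)+\{1-\mathbb E(1/V')\}\,\delta_0(dv),\qquad i=0,1.$$
Both laws have mean one and second moment at most $2m^2$. Their moments agree through order $m$. Since $\int v(1+v)^{-1}\tilde\mu_i(dv)=\int M/(2u)\,\mu_i(du)$, these two integrals differ by at least $1/24$.

Put
$$y_0=\min\Big\{\frac1{128nm},\ \frac g{4K}\Big\},\qquad b=\frac{y_0}{2g}\ge y_0,$$
and draw $V_1,\dots,V_{K-1}$ independently from $\tilde\mu_i$. In stratum $k<K$, give masses $b$, $y_0$ and $y_0V_k$ to censored patients, observed survivors and observed failures. Stratum $K$ contains only uncensored survivors and has mass $1-(K-1)(b+2y_0)>0$.

The total mass is $\Sigma=1+y_0\sum_k(V_k-1)\ge7/8$. Divide by $\Sigma$ to obtain a law $P_V$. In every stratum the uncensored fraction is at least $2g/(1+2g)\ge g$, so $P_V\in\mathcal P(K,g)$.

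**Separation.** We have $\theta(P_V)=\tilde\theta/\Sigma$, where
$$\tilde\theta=\sum_{k<K}\Big(\frac{bV_k}{1+V_k}+y_0V_k\Big),$$
and so $|\theta(P_V)-\tilde\theta|\le|\Sigma-1|$. The two prior means of $\tilde\theta$ differ by at least $\Delta=(K-1)b/24$. The standard deviations of $\tilde\theta$ and $\Sigma$ are $\lesssim bm\sqrt K$. Hence $\theta(P_V)$ lies within $\Delta/4$ of the relevant prior mean with probability $1-o(1)$ as $K\to\infty$, uniformly in $n$ and $g$.

**Indistinguishability.** Observe independent Poisson counts with means equal to $4n$ times the unnormalized masses. Given their total $N$, they form an i.i.d. sample from $P_V$. Also,
$$\Pr(N<n\mid V)\le2^{n-1}\,\mathbb E(2^{-N}\mid V)\le2^{n-1}e^{-7n/4}<1/5.$$

Only the failure counts depend on $V$, and their means are at most $8ny_0m^2\le m/16$. Expand the Poisson probabilities in powers of the mean and cancel the first $m$ moments. The total variation distance between the two mixtures in one stratum is then at most
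$$\sum_{s>m}\frac{(m/8)^s}{s!}\le2^{-m}.$$
Over all strata it is at most $K2^{-m}=o(1)$.

Let an estimator have worst-case mean squared error $\eta^2$. When $N\ge n$, apply it to $n$ of the observations chosen at random, and select the prior whose mean is closer to the estimate. Each error probability of this test is at most $1/5+o(1)+16\eta^2/\Delta^2$. Their sum is at least $1-o(1)$. Therefore
$$\eta\gtrsim\Delta\asymp\min\Big\{1,\frac K{ng\log(eK)}\Big\}.$$
Together with the two-point bound, this completes the proof of Theorem 3. □
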